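# Covering Every Solution by Stirring the Backtrack-free Search Space

Claude

*Autonomous unpublished manuscript*

## Abstract

*SampleSearch* draws solutions of a Boolean formula from the backtrack-free distribution, which is defined by tests of whether a partial assignment extends to a solution. We ask how much probability a sampler making polynomially many such tests can guarantee to *every* solution. For any satisfiable formula on $n$ variables, we show that a random variable ordering, combined with random flips of the variables already assigned, gives each solution at least $(1-\epsilon)(4/5)^n$ times its uniform share. No mixing assumption is needed. The constant $4/5$ is optimal among samplers that access the formula only through $2^{o(n)}$ tests, and it falls to $1/2$ if the tests must follow one fixed ordering. The same sampler gives each solution probability at least $(1-\epsilon)/\sum_{i\le d}\binom ni$, where $d$ is the VC dimension of the solution set. This is an algorithmic form of the Sauer–Shelah lemma with its exact bound.

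## Introduction

This paper studies how evenly a search-based sampler can spread its probability over the solution set $S$ of a formula. An importance sampler learns nothing about solutions that it does not visit, and the least likely solution determines its largest weight.

(Gogate & Dechter 2007) showed that *SampleSearch* samples from the *backtrack-free distribution*. This distribution can be simulated, and its weights computed, by $O(n)$ *extension tests*, each asking whether a partial assignment extends to a solution. The sampler of (Ermon, Gomes, & Selman 2012) uses the same tests. They take polynomial time for 2-CNF and Horn formulas, and for any other tractable class closed under assigning variables. Almost uniform sampling is possible with a general NP oracle (Jerrum, Valiant, & Vazirani 1986), but the queries it needs leave such classes.

Much less is known when only extension tests are allowed. Enumeration and rejection sampling both give uniform samples, but even the better of the two takes about $2^{n/2}$ tests in the worst case. (Stockmeyer 1985) and (Ron & Tsur 2014) study this trade-off for counting. With polynomially many tests, *SampleSearch* with fair coins guarantees each solution only $2^{-n}$. The best improvement we can extract from published work comes from sample compression by boosting (Freund 1995; David, Moran, & Yehudayoff 2016). Guessing the compression set gives each solution probability $n^{-O(d\log n)}$, where $d$ is the VC dimension of $S$.

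We determine the best possible guarantee. First, we show that with fair coins no variable ordering, random or otherwise, helps in the worst case. Second, we present a variant, *StirSearch*, that makes $O(n^4/\epsilon^2)$ tests and gives every solution probability at least

$$(1-\epsilon)\,\max\left\{2^{-n\,h(\log|S|/2n)},\ \Big(\sum_{i\le d}\binom ni\Big)^{-1}\right\},$$

where $h$ is the binary entropy. It needs to know neither $|S|$ nor $d$. Third, we show that the usual importance weight remains unbiased, and we bound its variance. Fourth, we show that the exponent in the first bound is optimal up to a factor $1+o(1)$. This holds for every superpolynomial size of $S$, among all samplers that see the formula only through polynomially many tests.

Several ingredients come from earlier work. The random-order backtrack-free distribution appears in the analysis of PPSZ by (Scheder & Steinberger 2017). Our algorithm is an instance of annealed importance sampling (Neal 2001). It walks on the one-inclusion graphs of (Haussler, Littlestone, & Warmuth 1994), and (Daskalakis & Golowich 2024) used walks on these graphs, with the same oracle, to build a weak learner. Our analysis of a walk that has not mixed follows the local stationarity idea of (Liu *et al.* 2024). Our impossibility proof nests many levels of decoy solutions, of which (Ron & Tsur 2014) use one level.

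## Background

Let $S\subseteq\{0,1\}^n$ be the nonempty solution set of a formula. For $I\subseteq\{1,\dots,n\}$, let $S_I$ be the set of assignments to $I$ that extend to a solution. An *extension test* asks whether $y\in S_I$. It is a *prefix test* if $I$ is an initial segment of one ordering fixed in advance. We write $\log$ for $\log_2$ and $\Phi_d(n)=\sum_{i=0}^{d}\binom ni$.

The *VC dimension* of $S$ is the largest $|I|$ with $S_I=\{0,1\}^I$. If it equals $d$, then $|S|\le\Phi_d(n)$ (Sauer 1972; Shelah 1972).

### The Backtrack-free Distribution

Assign the variables one at a time. Call a decision *free* if both values extend to a solution. With the uniform proposal, the backtrack-free distribution tosses a fair coin at each free decision and takes the only possible value otherwise. A run with $f$ free decisions has weight $2^f$, which is an unbiased estimate of $|S|$ (Gogate & Dechter 2007).

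**Definition 1 (Coverage).** The coverage of a sampler on $S$ is $|S|\cdot\min_{x\in S}\Pr(\text{output}=x)$.

Coverage 1 means uniform sampling.

### Flip Graphs

For $y\in S_I$ and $i\in I$, let $y^i$ be $y$ with variable $i$ flipped, and let $y_{-i}$ be $y$ with variable $i$ unassigned. The *flip graph* on $S_I$ joins $y$ to $y^i$ whenever both lie in $S_I$. Write $\deg(y)$ for the degree of $y$, and $e(U)$ for the number of edges inside $U$. Put

$$\delta_t=\max\{e(U)/|U| : |I|=t,\ \emptyset\ne U\subseteq S_I\}.$$

We use two published bounds for a nonempty $U\subseteq\{0,1\}^t$. The edge-isoperimetric inequality gives $e(U)\le\frac12|U|\log|U|$ (Harper 1964). If $U$ has VC dimension at most $d$, then $e(U)/|U|\le t\,\Phi_{d-1}(t-1)/\Phi_d(t)$ (Rubinstein, Bartlett, & Rubinstein 2009).

Projecting and taking subsets increase neither size nor VC dimension. Moreover $\Phi_d(t)=\Phi_d(t-1)+\Phi_{d-1}(t-1)$. So if $|S|\le 2^m$ and $S$ has VC dimension at most $d$, then

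$$1-\frac{\delta_t}{t}\ \ge\ 1-\frac12\min\Big\{1,\frac mt\Big\},\qquad\quad 1-\frac{\delta_t}{t}\ \ge\ \frac{\Phi_d(t-1)}{\Phi_d(t)}. \tag{1}$$

For real $0\le m\le n$, define $\Lambda(m)=n\,h(m/2n)$. Since $\log(1-r/u)$ has antiderivative $(u-r)\log(u-r)-u\log u$,

$$\Lambda(m)=-\int_0^n\log\Big(1-\frac12\min\Big\{1,\frac mu\Big\}\Big)\,du. \tag{2}$$

Gibbs' inequality gives $h(a)\le a\log5+(1-a)\log\frac54$. Therefore

$$\Lambda(m)\le m+n\log\tfrac54,\qquad\text{with equality at } m=2n/5. \tag{3}$$

## The Starvation Problem

Search ensures that every sample is a solution, but it can leave some solutions almost no probability.

**Example 1.** Let $S$ consist of the $n+1$ assignments with at most one 1. Under every ordering, all decisions on the way to $0^n$ are free. So $0^n$ has probability $2^{-n}$, and the weight has second moment at least $2^n$.

The same can happen to almost all solutions at once.

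**Proposition 1.** *For all large $n$ there are sets $H\subseteq S\subseteq\{0,1\}^n$ with $|S|\le(1+1/n)|H|$ and the following property. Under any static, dynamic or random ordering, the backtrack-free distribution with fair coins gives $H$ probability at most $2^{-n+O(\sqrt n\log n)}$.*

*Proof.* Let $j=\lceil4\log n\rceil$, $r=\lceil\sqrt n\rceil$ and $u=2jr$. Let $H$ consist of the assignments with exactly $r$ ones. Form $D$ by including each assignment with at most $r+j+1$ ones independently with probability $p=2n/\binom uj$.

Consider a partial assignment with at most $r+1$ ones and at least $u$ unassigned variables. It has at least $\binom uj$ eligible completions, so it has none in $D$ with probability at most $e^{-2n}$. There are at most $3^n$ such partial assignments. Also,

$$\mathbb E|D|\le 2p\,|H|\Big(\frac nr\Big)^{j+1}\le 4n^{3/2}\Big(\frac{nj}{ur}\Big)^j|H|\le 4n^{-5/2}|H|.$$

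By a union bound and Markov's inequality, some $D$ extends all these partial assignments and has $|D|\le|H|/n$.

Take $S=H\cup D$. On the way to any $x\in H$, the first $n-u$ decisions are free, whichever variables are chosen. Hence $H$ has probability at most $n^r2^{u-n}$. □

Our remedy is to let the sampler revise its earlier decisions at random before it makes the next one.

**Algorithm 1** *StirSearch*$(T)$

1. Draw a uniformly random ordering $i_1,\dots,i_n$. Let $y$ be the empty assignment and $f=0$.
2. **For** $t=1$ to $n$:
   - Test both values of variable $i_t$. If both extend $y$ to a solution, choose one by a fair coin and add 1 to $f$. Otherwise choose the one that does.
   - With $I=\{i_1,\dots,i_t\}$, replace $y$ by *Stir*$(I,y)$.
3. **Return** the solution $y$ and the weight $W=2^f$.

**Procedure** *Stir*$(I,y)$

1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
2. **Repeat** $\tau$ times: pick $i\in I$ uniformly, and if $y^i\in S_I$, replace $y$ by $y^i$ with probability $1/2$.
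3. **Return** $y$.

The algorithm makes $O(nT)$ tests. The flip graphs may be disconnected, so the walk need not approach the uniform distribution on $S_I$, however large $T$ is.

## Analysis

The argument has two steps. Under a random ordering, a decision reduces the probability of a partial assignment by an amount governed by its degree. Stirring then replaces that degree by a local average, which the density $\delta_t$ controls.

Let $K_I(y,z)$ be the probability that *Stir*$(I,y)$ returns $z$. One step of the walk crosses a given edge with probability $1/(2|I|)$ in either direction, so $K_I$ is symmetric.

Let $I_t,y_t,f_t$ be the values of $I,y,f$ after round $t$. For real $\lambda$, $|I|=t$ and $y\in S_I$, put

$$p^\lambda_I(y)=\mathbb E\big[\,2^{\lambda f_t}\,\mathbf 1\{y_t=y\}\ \big|\ I_t=I\,\big].$$

For $t=0$ this equals 1. Finally, let

$$a_I(y)=\sum_z K_I(y,z)\,\frac{\deg(z)}{t}.$$

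**Lemma 1.** *Let $|I|=t\ge1$. If $p^\lambda_{I\setminus\{i\}}\ge c$ throughout $S_{I\setminus\{i\}}$ for every $i\in I$, then for every $y\in S_I$,*

$$p^\lambda_I(y)\ \ge\ c\,\big(1+(2^{\lambda-1}-1)\,a_I(y)\big).$$

*The same holds with both inequalities reversed.*

*Proof.* Given $I_t=I$, the last variable $i$ is uniform in $I$, and the earlier ones form a uniform ordering of $I\setminus\{i\}$.

To hold $z\in S_I$ just before stirring, the algorithm must hold $z_{-i}$ after round $t-1$ and then choose $z_i$. This decision is free exactly when $z^i\in S_I$. In that case it has probability $1/2$ and multiplies $2^{\lambda f}$ by $2^\lambda$. Hence

$$p^\lambda_I(y)=\sum_z K_I(z,y)\,\frac1t\sum_{i\in I}p^\lambda_{I\setminus\{i\}}(z_{-i})\,\big(1+(2^{\lambda-1}-1)\mathbf 1\{z^i\in S_I\}\big).$$

Substitute $c$ and use $K_I(z,y)=K_I(y,z)$. □

**Lemma 2.** *For $|I|=t\ge1$ and every $y\in S_I$,*

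$$\frac{a_I(y)}2\ \le\ \frac{\delta_t}{t}+\sqrt{\frac nT}.$$

*Proof.* Let $\mu$ be a distribution on $S_I$. Let $v_i(\mu)$ be the sum of $|\mu(z)-\mu(z')|$ over the edges $\{z,z'\}$ that flip variable $i$, and let $v(\mu)=\frac1t\sum_{i\in I}v_i(\mu)$. Then

$$\sum_z\mu(z)\deg(z)=\sum_{\{z,z'\}}\big(\mu(z)+\mu(z')\big)=2\sum_{\{z,z'\}}\min\{\mu(z),\mu(z')\}+t\,v(\mu).$$

With $U_\alpha=\{z:\mu(z)>\alpha\}$, the sum of minima equals

$$\int_0^1e(U_\alpha)\,d\alpha\ \le\ \delta_t\int_0^1|U_\alpha|\,d\alpha=\delta_t.$$

Thus

$$\sum_z\mu(z)\frac{\deg(z)}{2t}\le\frac{\delta_t}t+\frac{v(\mu)}2. \tag{4}$$

Next, let $A_i\mu$ be obtained by averaging $\mu$ over each edge that flips $i$, leaving the other vertices unchanged. One step of the walk sends $\mu$ to $\mu'=\frac1t\sum_iA_i\mu$.

Write $\mathcal H$ for entropy in nats. Since $A_i\mu$ is constant on each averaged edge, $\mathcal H(A_i\mu)-\mathcal H(\mu)=\mathrm{KL}(\mu\,\|\,A_i\mu)$. By Pinsker's inequality this is at least $\frac12\|\mu-A_i\mu\|_1^2=\frac12v_i(\mu)^2$. Concavity of entropy and convexity of the square give

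$$\mathcal H(\mu')-\mathcal H(\mu)\ge\tfrac12v(\mu)^2.$$

Let $\mu_s$ be the distribution after $s$ steps from $y$. Entropy lies between $0$ and $n\ln2$, so $\sum_{s<T}v(\mu_s)^2\le2n\ln2$. By Cauchy–Schwarz, $\frac1T\sum_{s<T}v(\mu_s)\le2\sqrt{n/T}$. Averaging (4) over $\mu_0,\dots,\mu_{T-1}$ proves the lemma. □

**THEOREM 1 (Coverage).** *Let $0<\epsilon<1$ and $T=\lceil4n^3/\epsilon^2\rceil$. For every nonempty $S\subseteq\{0,1\}^n$, StirSearch returns each $x\in S$ with probability*

$$P(x)\ \ge\ (1-\epsilon)\prod_{t=1}^n\Big(1-\frac{\delta_t}t\Big).$$

*In particular:*

*(a) $P(x)\ge(1-\epsilon)\,2^{-\Lambda(\log|S|)}\ge(1-\epsilon)(4/5)^n/|S|$.*

*(b) $P(x)\ge(1-\epsilon)/\Phi_d(n)$, where $d$ is the VC dimension of $S$.*

*Proof.* By (1), $1-\delta_t/t\ge1/2$. Lemma 2 therefore gives

$$1-\frac{a_I(y)}2\ \ge\ 1-\frac{\delta_t}t-\frac{\epsilon}{2n}\ \ge\ \Big(1-\frac\epsilon n\Big)\Big(1-\frac{\delta_t}t\Big).$$

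Applying Lemma 1 with $\lambda=0$ for $t=1,\dots,n$ yields the product bound.

For (a), use the first bound of (1) with $m=\log|S|$. The function $u\mapsto\log(1-\frac12\min\{1,m/u\})$ is nondecreasing. Its sum over $u=1,\dots,n$ is therefore at least its integral over $[0,n]$. Now apply (2) and (3).

For (b), the second bound of (1) telescopes to $\Phi_d(0)/\Phi_d(n)=1/\Phi_d(n)$. □

Summing (b) over $S$ and letting $\epsilon\to0$ recovers $|S|\le\Phi_d(n)$. Some sets, such as Hamming balls, attain this size, so no sampler can replace $\Phi_d(n)$ in (b) by a smaller function of $n$ and $d$.

**Corollary 1.** *If $|S|=\Phi_d(n)$, where $d$ is the VC dimension of $S$, then the output of StirSearch is within total variation distance $\epsilon$ of uniform.*

**Example 2.** Duplicate every variable of Example 1, and require each copy to equal its original. No two solutions are now adjacent, so a walk on complete solutions cannot move. The backtrack-free distribution still gives the all-zero solution probability $2^{-n}$. But the VC dimension is 1, so *StirSearch* gives each of the $n+1$ solutions probability at least $(1-\epsilon)/(2n+1)$.

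### Estimating Solution Counts

The weight of (Gogate & Dechter 2007) needs no correction for stirring. Their Markov lower bound on $|S|$ therefore applies unchanged.

**Proposition 2.** *With $T$ as in Theorem 1, $\mathbb E\,W=|S|$ and $\mathbb E\,W^2\le e^\epsilon(4/3)^n|S|^2$.*

*Proof.* For $\lambda=1$, Lemma 1 gives $p^1_I\equiv1$. Summing over $S$ gives the mean.

For $\lambda=2$, put $m=\log|S|$. By Lemma 2 and (1), the factor in round $t$ is

$$1+a_I(y)\le(1+\epsilon/n)\big(1+\min\{1,m/t\}\big).$$

The last bracket is nonincreasing in $t$, so

$$\sum_{t=1}^n\log\big(1+\min\{1,m/t\}\big)\le\int_0^n\log\big(1+\min\{1,m/u\}\big)\,du=(n+m)\,h\Big(\frac m{n+m}\Big)-m.$$

Gibbs' inequality gives $h(a)\le a\log 4+(1-a)\log\frac43$, so the right side is at most $m+n\log\frac43$. Each solution thus contributes at most $e^\epsilon(4/3)^n|S|$ to $\mathbb E\,W^2$. □

When a bound on the size or dimension of $S$ is known, we can also equalize the probabilities. We do so by rejecting at every level, as (Huber 2006) does for perfect matchings.

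**Proposition 3.** *Suppose we are given $m\le n$ with $|S|\le2^m$, or an upper bound $d$ on the VC dimension. Let $B=2^{\Lambda(m)}$ or $B=\Phi_d(n)$ respectively, and let $0<\epsilon\le1/2$. There is a procedure making $O(n^6/\epsilon^2)$ tests that returns each solution with probability $(1\pm\epsilon)\Gamma$ and otherwise fails. The number $\Gamma\ge1/(2B)$ is known.*

*Proof.* Let $b_t\ge1/2$ be the appropriate right side of (1). Put $\gamma_t=(1-\frac1{2n})b_t$ and $\Gamma=\prod_t\gamma_t$. As in Theorem 1, $\Gamma\ge1/(2B)$. Take $T=16n^3$, so that Lemma 2 gives $g:=1-a_I(y)/2\ge\gamma_t$.

After round $t$, run $\lceil n^2/\epsilon^2\rceil$ independent copies of *Stir*$(I,y)$. Let $\hat g$ be the average of $1-\deg(z)/(2t)$ over their outputs $z$. Continue from $y$ with probability $\min\{1,\gamma_t/\hat g\}$, and fail otherwise.

Each averaged term lies in $[1/2,1]$ and has mean $g$, so $\mathbb E|\hat g-g|\le\epsilon/(4n)$. Also

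$$\big|\min\{1,\gamma_t/\hat g\}-\gamma_t/g\big|\le2\,(\gamma_t/g)\,|\hat g-g|.$$

The probability of continuing is therefore $(1\pm\frac{\epsilon}{2n})\gamma_t/g$. The proof of Lemma 1, applied to surviving runs with $\lambda=0$, supplies a factor $g$ in both directions. So round $t$ multiplies the common lower and upper bounds by $(1\pm\frac\epsilon{2n})\gamma_t$, and the claim follows. □

Repeating this procedure until $O(\epsilon^{-2})$ runs succeed estimates $|S|$ to relative error $O(\epsilon)$ with constant confidence. The expected number of runs is $O(B/(\epsilon^2|S|))$. Hence approximate counting and almost uniform sampling take polynomially many tests whenever $d$ is given and $|S|$ is within a polynomial factor of $\Phi_d(n)$.

## Upper Bounding the Coverage

We now show that Theorem 1(a) is optimal and that a fixed ordering cannot achieve it.

**Definition 2 (Test-based sampler).** A $q$-test sampler is a randomized procedure that accesses $S$ only through at most $q$ adaptively chosen extension tests, and then outputs an assignment or fails. Its other computation is unrestricted.

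A test is identified with the subcube of its completions. The sets constructed below may need exponentially large formulas.

**THEOREM 2 (Optimality).** *Let $n\ge2$, let $m\le n$ be an integer, and let $0<\theta\le1/5$ satisfy $\max\{n,q+1\}\le2^{\theta^2m}$. For every $q$-test sampler there are a set $S$ and a subcube $C\subseteq S$, with $|C|=2^m$ and $|S|\le(1+1/n)|C|$, such that*

$$\Pr(\text{output}\in C)\le|C|\cdot2^{-(1-5\theta)\Lambda(m)}.$$

*If the sampler makes only prefix tests, there are such $S$ and $C$ with*

$$\Pr(\text{output}\in C)\le|C|\cdot2^{-(1-2\theta^2)n}.$$

*Proof.* We hide $C$ at the end of a random chain of subcubes and mask each link with a few decoy solutions.

**Decoys.** The hypothesis gives $\theta m\ge5\log n$. Put $k=\lceil(1-\theta)m\rceil$, so that $k<m$ and $2^k\le2^{m+1}/n^5$.

For each subcube $C'$, fix a set $R(C')\subseteq C'$ of at most $2n2^k$ points that meets every subcube obtained by assigning at most $k$ further variables of $C'$. Random points have this property with probability at least $1-3^ne^{-2n}>0$, so such a set exists.

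**The chain.** Let $j_0=n$ and $j_{a+1}=\max\{m,\lfloor(1-\theta)j_a\rfloor\}$, stopping when $j_L=m$. Let $C_0=\{0,1\}^n$. Obtain $C_{a+1}$ from $C_a$ by choosing $j_a-j_{a+1}$ of its $j_a$ unassigned variables at random and giving them random values. Put

$$C=C_L,\qquad S^a=R(C_0)\cup\dots\cup R(C_a),\qquad S=C\cup\bigcup_{a<L}R(C_a).$$

There are at most $L\cdot2n2^k\le4\cdot2^m/n^3\le2^m/n$ decoys.

**Every link must be guessed.** Treat the output as one more test, which assigns all variables. Run the sampler with the same coins on $S$ and on each $S^a$. For $a<L$, let $E_a$ be the event that the run on $S^a$ makes a test which meets $C_{a+1}$ and assigns more than $k$ of the unassigned variables of $C_a$.

Suppose the run on $S$ outputs a point of $C$. We claim that every $E_a$ occurs. There are two cases.

Case (1): the runs on $S$ and $S^a$ receive the same answers. Then their common output witnesses $E_a$.

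Case (2): some answer differs. The first such test meets $S$ but not $S^a$. It meets $C_{a+1}$, because $S\setminus S^a\subseteq C_{a+1}$. It therefore meets $C_a$ while missing $R(C_a)$, so it assigns more than $k$ of the unassigned variables of $C_a$. This test witnesses $E_a$.

**Probability of one guess.** Condition on the coins and on $C_0,\dots,C_a$. This determines $E_0,\dots,E_{a-1}$ and the entire run on $S^a$, while $C_{a+1}$ is still random.

Consider a test that assigns more than $k$ of the $j_a$ unassigned variables. It meets $C_{a+1}$ with probability at most $\mathbb E\,2^{-X}$, where $X$ counts its variables among those newly fixed. A convex function of a sum sampled without replacement has no larger mean than with replacement (Hoeffding 1963, Theorem 4). Hence

$$\mathbb E\,2^{-X}\le\beta_a:=\Big(1-\frac k{2j_a}\Big)^{j_a-j_{a+1}}.$$

A union bound over the tests, applied for each $a$ in turn, gives

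$$\Pr(\text{output}\in C)\le(q+1)^L\prod_{a<L}\beta_a. \tag{5}$$

This is an average over chains, so some fixed chain satisfies it.

**Evaluating the bound.** Since $\theta j_a\ge1$, we have $j_{a+1}\ge(1-2\theta)j_a$. Put $\kappa=(1-3\theta)m$. Then $k/j_a\ge\kappa/u$ for all $u\in[j_{a+1},j_a]$. The interval $[0,m]$ contributes at most $m$ to the right side of (2). Therefore

$$-\sum_{a<L}\log\beta_a\ \ge\ -\int_m^n\log\Big(1-\frac\kappa{2u}\Big)du\ \ge\ \Lambda(\kappa)-m\ \ge\ (1-3\theta)\Lambda(m)-m.$$

The last step uses concavity of $\Lambda$ and $\Lambda(0)=0$.

Also $L\le\theta^{-1}\ln(en/m)$, while $\Lambda(m)\ge\frac m2\log(2n/m)\ge\frac m2\ln(en/m)$. So $L\log(q+1)\le2\theta\Lambda(m)$, and (5) gives the first claim.

**Prefix tests.** Now let $j_{a+1}=\max\{m,j_a-k\}$, and let $C_{a+1}$ give random values to the *earliest* $j_a-j_{a+1}$ unassigned variables of $C_a$. A prefix test that assigns more than $k$ unassigned variables of $C_a$ assigns all the newly fixed ones. Thus (5) holds with $\beta_a=2^{-(j_a-j_{a+1})}$ and $L\le n/k\le2n/m$. Its right side is at most $2^{2\theta^2n-(n-m)}$. □

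**Corollary 2.**

*(a) A sampler making $2^{o(n)}$ tests has worst-case coverage at most $(4/5+o(1))^n$. If it makes only prefix tests, the bound is $(1/2+o(1))^n$.*

*(b) Let $q$ be polynomial in $n$, and let $m\le n$ be an integer with $m/\log n\to\infty$. For every $q$-test sampler, some $S$ with $\log|S|=m+o(1)$ has a solution of probability at most $2^{-(1-o(1))\Lambda(m)}$. For prefix tests the bound is $2^{-(1-o(1))n}$.*

*Proof.* Let $\ell=\log\max\{n,q+1\}$ and $\theta=\sqrt{\ell/m}$. Some point of $C$ has probability at most $\Pr(\text{output}\in C)/|C|$, which gives (b). For (a), take $m=\lfloor2n/5\rfloor$ and use (3). For prefix tests take $m=\lceil\sqrt{\ell n}\rceil$. In each case $\theta\to0$. □

Both constants in (a) are attained: $4/5$ by *StirSearch*, and $1/2$ by the backtrack-free distribution with fair coins. In the hard instances, the undersampled subcube holds all but a $1/n$ fraction of the solutions.

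## Summary and Conclusion

We determined how evenly extension tests allow a solution set to be sampled. Reordering the fair-coin backtrack-free distribution leaves worst-case coverage at $2^{-n+o(n)}$, and so does any use of subexponentially many prefix tests. A random ordering together with stirring raises it to $(1-\epsilon)(4/5)^n$, and $4/5$ is the best constant for subexponentially many tests. The same algorithm attains the Sauer–Shelah bound up to a factor $1-\epsilon$ and keeps the importance weights unbiased.

Our guarantees are worst-case, and we have not evaluated the algorithm empirically. Theorem 2 does not restrict methods that read the clauses, such as proposals computed by belief propagation. Nor does it determine the cost of counting when exponentially many tests may share information.
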